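\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bS}{\mathbb S}
\newcommand{\bJ}{\mathbb J}
\newcommand{\bF}{\mathbb F}
\newcommand{\bI}{\mathbf I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\fd}{\mathfrak d}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}

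\begin{document}

\title{A Converse Riccati Theorem for Mean-Field Linear-Quadratic Control with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider an abstract linear control system on square-integrable $\R^n$-valued random variables, with a nonnegative quadratic cost. No state equation or noise is prescribed. We assume that the value has quadratic growth, depends only on the law of the initial state, and obeys the dynamic programming principle. Firstly, if the value is continuous in time, we prove that it is the value of a mean-field linear-quadratic problem with jumps, after continuous deterministic changes of time and of linear coordinates. That problem has bounded measurable coefficients, $\ell^2$-valued controls and one Poisson random measure of finite intensity, and it is solved by two Riccati equations. Secondly, we show that these value functions are exactly the time-continuous limits of those of the finite-dimensional problems of Tang and Meng. In dimension one, we characterize the nonconstant limits of the solution map of the first Riccati equation by univalence. Thirdly, for time-invariant systems we replace continuity by measurability, and factor the value into a constant-coefficient Riccati flow and two static linear-quadratic minimizations.
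\end{abstract}

\section{Introduction}

\subsection{Notations}

Fix $T>0$ and $n\ge1$. Vector spaces are real unless stated otherwise. Every filtered probability space $(\Omega,\mathscr F,\{\mathscr F_t\},\mathbb P)$ below has an atomless $\mathscr F_0$, so initial states with any law are available. We use the following notation.

\begin{itemize}
\item $S^n$, $S^n_+$, $S^n_{++}$: the symmetric, nonnegative definite and positive definite $n\times n$ matrices.
\item $\bS=S^{n_1}\times S^{n_2}$, with cones $\bS_+$ and $\bS_{++}$. Its elements $K=(K_1,K_2)=(P,\Pi)$ are treated as block diagonal matrices, and $\bI=(I,I)$. In control problems $n_1=n_2=n$. Other sizes $n_j\ge0$ occur in auxiliary results.
\item $L^2_t=L^2(\mathscr F_t;\R^n)$, $\xi^\circ=\xi-\E\xi$, and
$q_K(\xi)=\E\la P\xi^\circ,\xi^\circ\ra+\la\Pi\E\xi,\E\xi\ra$.
\item For a pair of matrices $L=(L_1,L_2)$: $L\xi=L_1\xi^\circ+L_2\E\xi$ and $\Ad_LK=L^\top KL$. Thus $q_K(L\xi)=q_{\Ad_LK}(\xi)$ and $\Ad_L\Ad_M=\Ad_{ML}$.
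\item $Z=\{1,2,\dots\}$ with $\nu(\{k\})=2^{-k}$, and $\tilde\mu$: a compensated $\mathscr F_t$-Poisson random measure with intensity $\nu(d\theta)dt$.
\item $\cH=\ell^2\oplus L^2(\nu;\R^{n_1})$, with operators $\pi(P)(z,y)=(z,Py)$ and $\sigma(P)(z,y)=(0,Py)$.
\item $|\cdot|$: the Hilbert or Hilbert--Schmidt norm. $\|\cdot\|$: the operator norm. For linear maps of $\bS$ it is taken with respect to the spectral norm.
\item $f'(K)$: the derivative of a map $f$ at $K$. The letter $c$ denotes positive constants.
\end{itemize}

\subsection{Formulation of Problem}

We begin with the model that will serve as a normal form. Let $U=\R^m$ or $U=\ell^2$. Given $X(s)=\xi\in L^2_s$ and a predictable square-integrable $U$-valued control $u$, consider
\begin{equation}\label{state}
\begin{split}
dX={}&\big(A_1X^\circ+B_1u^\circ+A_2\E X+B_2\E u\big)dr\\
&+\int_Z\big(E_1X^\circ(r-)+F_1u^\circ+E_2\E X+F_2\E u\big)(\theta)\,\tilde\mu(d\theta,dr),
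\end{split}
\end{equation}
with the cost
\begin{equation}\label{cost}
\int_s^t\Big(\E|C_1^0X^\circ+D_1^0u^\circ|^2+|C_2^0\E X+D_2^0\E u|^2\Big)dr+q_K(X(t)).
\end{equation}
We collect the cost and jump coefficients in
\[
C_j=(C_j^0,E_j):\R^n\to\cH,\qquad D_j=(D_j^0,F_j):U\to\cH,
\]
and write $\fd_j=(A_j,B_j,C_j,D_j)$. We call \eqref{state}--\eqref{cost} a \emph{regular jump problem} if $\fd_1,\fd_2$ are deterministic, bounded and strongly measurable in time, and $D_j^*D_j\ge\delta I$ for some $\delta>0$. We call it \emph{standard} if, in addition,
\[
U=\R^m,\qquad D_j^{0*}C_j^0=0,\qquad D_j^{0*}D_j^0\ge\delta I .
\]

Standard problems satisfy the hypotheses of Tang and Meng \cite{TM}. In their notation, $A_1=A$, $A_2=A+\bar A$, $D_1^{0*}D_1^0=N$, $D_2^{0*}D_2^0=N+\bar N$, $K=(G,G+\bar G)$, and so on. Their Brownian term and general mark space give no further Riccati equations, because the noise coefficients enter only through finitely many inner products of their entries.

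For $\fd=(A,B,C,D)$ and $P>0$, define
\begin{equation}\label{ham}
\la h_\fd(P,\Pi)x,x\ra=\min_{u}\big\{2\la\Pi x,Ax+Bu\ra+\la\pi(P)(Cx+Du),Cx+Du\ra\big\}.
\end{equation}
With $\pi=\pi(P)$, this reads
\begin{equation}\label{ham2}
h_\fd=\Pi A+A^\top\Pi+C^*\pi C-(\Pi B+C^*\pi D)(D^*\pi D)^{-1}(B^*\Pi+D^*\pi C).
\end{equation}
The two Riccati equations of the jump problem are
\begin{equation}\label{ric}
\dot P+h_{\fd_1}(P,P)=0,\qquad \dot\Pi+h_{\fd_2}(P,\Pi)=0 .
\end{equation}
We call $R(P,\Pi)=(h_{\fd_1}(P,P),h_{\fd_2}(P,\Pi))$ a \emph{Riccati field}. The direct theory takes the following form.

\begin{lem}\label{direct}
For a regular jump problem and $K\in\bS_{++}$, system \eqref{ric} with value $K$ at time $t$ has a unique solution $s\mapsto g_{s,t}(K)\in\bS_{++}$ on $[0,t]$. The minimum of \eqref{cost} is $q_{g_{s,t}(K)}(\xi)$.
\end{lem}

\begin{proof}
By \eqref{ham2}, the field is locally Lipschitz on $\bS_{++}$, uniformly in time. Taking $u=0$ in \eqref{ham} gives $R(K)\le c(1+|K|)\bI$. Suppose that the least eigenvalue $\lambda$ of $K$ is at most $1$, with unit eigenvector $x$ in the $j$-th block. Then $\pi(P)\ge\lambda I$, so
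\[
\la R(K)x,x\ra\ge\lambda\min_u\big\{2\la x,A_jx+B_ju\ra+|C_jx+D_ju|^2\big\}\ge-c\lambda .
\]
By Gronwall's inequality, the backward solution stays in a compact subset of $\bS_{++}$. It is therefore global.

Apply It\^o's formula to $q_{g_{r,t}(K)}(X(r))$. The cost minus $q_{g_{s,t}(K)}(\xi)$ is the expected time integral of two terms. They are the excess of the expression in \eqref{ham} over its minimum, at $(X^\circ,u^\circ)$ for the first equation and at $(\E X,\E u)$ for the second. Both vanish for $u=\Theta_1X^\circ(r-)+\Theta_2\E X$, where $\Theta_jx$ are the minimizers in \eqref{ham}.
\end{proof}

We now discard the state equation. An \emph{LQ system} on a filtered probability space consists of the following objects, for each $0\le s<t\le T$:
\begin{itemize}
\item a vector space $\mathcal A_{s,t}$, whose elements we call plans;
\item a linear surjection $a\mapsto\xi^a$ onto $L^2_s$ (the initial state), and a linear map $a\mapsto X^a\in L^2_t$ (the final state);
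\item a nonnegative quadratic form $J_{s,t}$ on $\mathcal A_{s,t}$ (the running cost).
\end{itemize}
Its value for the terminal weight $K\in\bS_+$ is
\[
\cV_{s,t}(\xi;K)=\inf\{J_{s,t}(a)+q_K(X^a):\xi^a=\xi\},\qquad \cV_{t,t}(\xi;K)=q_K(\xi).
\]

\begin{ass}\label{A1}
For all $s<t$ and $K\in\bS_+$, $\cV_{s,t}(\xi;K)$ depends on $\xi$ only through its law. Also $\cV_{s,t}(\xi;\bI)\le c_{s,t}\E|\xi|^2$ for some finite $c_{s,t}$.
\end{ass}

\begin{ass}\label{A2}
For all $r<s<t$, $\xi\in L^2_r$ and $K\in\bS_+$,
\[
\cV_{r,t}(\xi;K)=\inf\{J_{r,s}(a)+\cV_{s,t}(X^a;K):a\in\mathcal A_{r,s},\ \xi^a=\xi\}.
\]
\end{ass}

\begin{ass}\label{A3}
For all $\xi\in L^2_0$ and $K\in\bS_{++}$,
\[
\sup_{0\le t-s\le h}|\cV_{s,t}(\xi;K)-q_K(\xi)|\to0\quad\text{as }h\downarrow0 .
\]
\end{ass}

Assumption \ref{A1} says that the law of the state contains all relevant information. In general it excludes random coefficients, delays and common noise. Assumption \ref{A2} holds whenever plans can be cut and joined at intermediate times with additive cost.

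Regular jump problems satisfy all three assumptions, by Lemma \ref{direct} and a decreasing limit in $K$. Discrete-time problems as in \cite{ELN}, with independent noises and steps placed at deterministic times, satisfy the first two. So do the problems of \cite{TM} with merely nonnegative control weights, whose values are decreasing limits of regular ones.

\begin{pro}\label{prob}
Determine all value functions of LQ systems that satisfy Assumptions \ref{A1}--\ref{A3}.
\end{pro}

\subsection{Related Development and Contributions}

Yong \cite{Yo} solved the Brownian mean-field LQ problem by two Riccati equations, and Tang and Meng \cite{TM} extended the solution to jumps. Related work treats discrete time \cite{ELN}, indefinite weights \cite{Su} and dynamic programming on laws \cite{PW}. For problems without mean-field terms, recent advances cover random coefficients with jumps \cite{DWXZ} and degenerate problems \cite{ZYM}. Each of these works starts from a specified model and derives its equation. This leaves open whether some other noise, control mechanism or scaling limit could lead to a new equation for $(P,\Pi)$.

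Under Assumptions \ref{A1}--\ref{A3} it cannot. Our results are as follows.
\begin{enumerate}
\item Theorem \ref{main} solves Problem \ref{prob}. The value functions are those of regular jump problems, up to continuous deterministic changes of time and of linear coordinates. They are also the time-continuous limits of the values of standard problems. The class contains every time-continuous pointwise limit of values satisfying Assumptions \ref{A1} and \ref{A2}, with no condition on how coefficients are scaled.
\item Theorem \ref{scalar} treats $n=1$. The nonconstant limits of the maps $P(T)\mapsto P(0)$ of standard problems are the increasing positive functions that extend to univalent self-maps of $\mathbb C\setminus(-\infty,0]$.
\item Theorem \ref{stat} drops Assumption \ref{A3} for time-invariant systems whose value is measurable in the horizon. The value is then a constant-coefficient Riccati flow composed with two static LQ minimizations.
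\end{enumerate}
Thus \eqref{ric} plays the role that the L\'evy--Khintchine formula plays for processes with independent increments. The equivalence concerns values for all terminal weights, and not the laws of trajectories. Remark \ref{sharp} shows that the time change, the coordinate change and the infinite-dimensional control are all needed.

The closest converse theorems that we know come from other subjects. Lindblad \cite{Li} found the generators of linear completely positive semigroups, and \cite{CHMP} represents dominated filtration-consistent expectations by backward equations. P\'alfia \cite{Pa} represents operator monotone free functions by Schur complements, which is the structure behind the static maps of Section 2.

Composition semigroups and evolutions of operator-valued reciprocal Cauchy transforms are studied in \cite{AW,Je}. Jekel's differential equation concerns Lipschitz chains of laws with bounded support, normalized at infinity, with a composition law at every matrix level. Here the composition law is known at one level only, there is no condition at infinity, and the dependence on time is merely continuous. For scalar Loewner theory see \cite{BP,GHP,FHS}. The embedding of univalent maps in Loewner chains, used in Theorem \ref{scalar}, is classical and is used in a similar way in \cite{FHS}.

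We borrow several further ideas. The determinant as an intrinsic clock is due to Goodman \cite{Go} for Markov chains; see \cite{WC} for determinants of quantum channels. Removing a continuous deterministic motion is familiar for additive processes on Lie groups \cite{Fe}. Lemma \ref{idem} combines arguments known for positive projections \cite{ES} and holomorphic retractions \cite{Ca}. Thompson's metric was applied to stochastic Riccati flows in \cite{GQ}.

Section 2 reduces the problem to maps of $\bS_+$. Section 3 contains the main estimates: an LQ map whose value and derivative at one point are $\eta$-close to those of the identity is a Riccati step up to $O(\eta^2)$. Section 4 proves the representation, and Section 5 treats time-invariant systems.

\section{Value Maps and Their Elementary Properties}

Let $H_0,H_1$ be Hilbert spaces and $\cK=H_0\oplus H_1^{n_1}\oplus\R^{n_2}$. On $\cK$ put
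\[
\pi(K)(z,y,w)=(z,Py,\Pi w),\qquad \sigma(K)(z,y,w)=(0,Py,\Pi w).
\]
An \emph{LQ form} is a map $\varphi:\bS_+\to S^k_+$ given by
\begin{equation}\label{form}
\la\varphi(K)x,x\ra=\inf_{u\in\cU}\la\pi(K)(Vx+u),Vx+u\ra,
\end{equation}
where $V:\R^k\to\cK$ is linear and $\cU\subset\cK$ is a subspace. It is \emph{pure} if $V$ and $\cU$ have no component in $\R^{n_2}$, so that it depends on $P$ only. An \emph{LQ map} is a pair $f=(f^1,f^2)$ of LQ forms with $f^1$ pure.

The maps $K\mapsto\Ad_LK+K_0$, with $L$ rectangular and $K_0\ge0$, are LQ maps. Sums of pure forms are pure forms.

\begin{lem}\label{basic}
\begin{enumerate}
\item[(i)] An LQ map preserves order, satisfies $f(\lambda K)\le\lambda f(K)$ for $\lambda\ge1$, and satisfies $f(K+\eps\bI)\downarrow f(K)$ as $\eps\downarrow0$.
\item[(ii)] In \eqref{form} one may assume that $\cK=\cH\oplus\R^{n_2}$, that $\cU$ is the range of an orthogonal projection $p$, and that $pV=0$. Then, for $K\in\bS_{++}$ and $\pi=\pi(K)$,
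\begin{gather}
\varphi(K)=V^*\pi V-V^*\pi p(p\pi p+I-p)^{-1}p\pi V,\label{schur}\\
\varphi(\bI)=V^*V,\qquad \varphi'(\bI)H=V^*\sigma(H)V.\label{jet}
\end{gather}
\item[(iii)] A composition of LQ maps is an LQ map.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is immediate from \eqref{form}.

For (ii), replace $\cU$ by its closure and $V$ by $(I-p)V$. Minimization gives \eqref{schur}, and \eqref{jet} follows since $pV=0$. Next replace $\cU$ by the closed span of the minimizers, for $x$ in a basis and $K$ in a countable dense subset of $\bS_{++}$. By continuity and (i), $\varphi$ is unchanged. All components of the remaining vectors lie in separable subspaces of $H_0$ and $H_1$. These embed in $\ell^2$ and $L^2(\nu)$.

For (iii), let $g^1,g^2$ be given by $(V_1,\cU_1)$ and $(V_2,\cU_2)$. Expand $y\in H_1^{n_1}$ in an orthonormal basis of $H_1$, with vector coefficients $y_k$. Then
\[
\la g^1(P)y,y\ra=\inf\sum_k\la\pi(P)(V_1y_k+u_k),V_1y_k+u_k\ra,
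\]
where the infimum is over finitely supported sequences in $\cU_1$. Substitute this, and the formula for $\la g^2(K)w,w\ra$, into \eqref{form} for $\varphi(g(K))$. The result has the form \eqref{form}. It contains $\Pi$ once, and not at all if $\varphi$ is pure.
\end{proof}

Let $\cR_M$ be the set of Riccati fields whose data satisfy $|A_j|,|B_j|,|C_j|\le M$ and $D_j^*D_j=I$, with separable control spaces. For general sizes, $A_j$ acts on $\R^{n_j}$. We can always arrange $U=\ell^2$, by adding controls that do not act on the state and are charged in new cost coordinates. Note that
\begin{equation}\label{scale}
\lambda h_{(A,B,C,D)}=h_{(\lambda A,\sqrt\lambda B,\sqrt\lambda C,D)},\qquad\lambda\ge0 .
\end{equation}

\begin{lem}\label{compact}
A sequence of LQ maps with bounded values at $\bI$ has a subsequence that converges to an LQ map, locally uniformly on $\bS_{++}$ with all derivatives. The set $\cR_M$ is compact for the same convergence.
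\end{lem}

\begin{proof}
Formula \eqref{schur} extends holomorphically to complex symmetric $K$ with $\operatorname{Re}K>0$. On compact sets it is bounded by $c|\varphi(\bI)|$. Montel's theorem gives a convergent subsequence, with realizations $(V_k,p_k)$.

To identify the limit, take the Hilbert space ultrapower of $\cK$ along a free ultrafilter. It again has the form $H_0\oplus H_1^{n_1}\oplus\R^{n_2}$, with the same action of $\pi(K)$. Bounded sequences of operators induce operators on it, compatibly with sums, products and adjoints. Hence $(V_k)$ and $(p_k)$ induce a map $V$ and an orthogonal projection $p$, and the limit is given by \eqref{schur}. Purity is preserved.

If $D$ is an isometry, put $p=DD^*$ and $Y=DB^*\Pi+\pi C$. The last term of \eqref{ham2} is then $Y^*p(p\pi p+I-p)^{-1}pY$. The same argument applies to $(A,DB^*,C,p)$, followed by the separable reduction used in Lemma \ref{basic}(ii).
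\end{proof}

\begin{thm}\label{maps}
Under Assumption \ref{A1} there are unique LQ maps $f_{s,t}$, called the value maps, such that
\[
\cV_{s,t}(\xi;K)=q_{f_{s,t}(K)}(\xi).
\]
Assumption \ref{A2} is equivalent to $f_{r,t}=f_{r,s}\circ f_{s,t}$ on $\bS_+$. Assumption \ref{A3} is equivalent to
\begin{equation}\label{cont}
\lim_{h\downarrow0}\ \sup_{0\le t-s\le h}|f_{s,t}(K)-K|=0,\qquad K\in\bS_{++}.
\end{equation}
\end{thm}

\begin{proof}
Fix $s<t$. The value is the infimum of a nonnegative quadratic form over the fibres of a linear surjection. It is therefore a quadratic form in $\xi$, and it is continuous by Assumption \ref{A1}.

Take a partition of $\Omega$ into $N=2^k\ge2$ events of $\mathscr F_s$ of equal probability, and let $\xi$ equal $x_i$ on the $i$-th event. The value is a permutation-invariant quadratic form in $(x_1,\dots,x_N)$. All its diagonal blocks agree, and all its off-diagonal blocks agree and are symmetric. So it equals $q_{K'}(\xi)$ for a unique $K'\in\bS_+$. By law invariance and refinement, $K'$ depends neither on the partition nor on $k$. Such $\xi$ are dense in $L^2_s$, and we set $f(K)=K'$.

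Write $J_{s,t}(a)=|z^a|^2$, with $a\mapsto z^a$ linear into a Hilbert space $H_0$. Put
\[
o(a)=(z^a,(X^a)^\circ,\E X^a)\in H_0\oplus L^2(\Omega)^n\oplus\R^n .
\]
Let $\cU$ be the closure of $\{o(a):\xi^a=0\}$. Composing $o$ with a linear right inverse of $a\mapsto\xi^a$ gives a linear map $V$ on $L^2_s$ with
\[
\cV_{s,t}(\xi;K)=\inf_{u\in\cU}\la\pi(K)(V\xi+u),V\xi+u\ra .
\]
Taking $\xi$ constant shows that $f^2$ is an LQ form. Taking $\xi=\zeta x$, with $\zeta$ any $\mathscr F_s$-measurable scalar of mean $0$ and variance $1$, shows that $f^1$ is an LQ form.

It remains to prove purity. For $K>0$ the minimizing vector $V\xi+u$ is linear in $\xi$. Fix $x$ and $P,\Pi>0$. The centred scalars form an infinite-dimensional space. We can therefore choose $\zeta$ so that the minimizing vectors for $(P,\Pi)$ and for $(P,P)$ both have last component zero. Each of these vectors has the same cost in the two problems, so the two minima agree. Thus $f^1(P,\Pi)=f^1(P,P)$, also on $\bS_+$ by decreasing limits. Absorbing $\R^n$ into $H_1^n$ exhibits $f^1(P,P)$ as a pure form.

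The last two assertions follow from the definitions.
\end{proof}

\section{LQ Maps Near the Identity}

Let $\cJ\subset S^{n_1}$ be a subspace that contains $I$ and the square of each of its elements. Put $\bJ=\cJ\times S^{n_2}$ and $\bJ_{++}=\bJ\cap\bS_{++}$. Section 4 needs only $\bJ=\bS$. For an LQ map $f:\bS_+\to\bS_+$, set
\[
\eta=\eta(f)=|f(\bI)-\bI|+\|(f'(\bI)-\id)|_{\bJ}\| .
\]
In this section, constants and the meaning of ``small'' do not depend on $f$.

After choosing an orthonormal basis of $L^2(\nu)$, an operator $V:\R^{n_1}\to\cH$ is a square-summable family of row vectors $z_k$ and square matrices $V_k$. We call the $V_k$ its \emph{matrix components}. The first lemma separates the drift from the noise.

\begin{lem}\label{normal}
If $\eta$ is small, there are operators $(A_j,B_j,C_j,D_j)$, $j=1,2$, such that
\begin{equation}\label{orth}
B_j^*B_j+D_j^*D_j=I,\quad B_j^*A_j+D_j^*C_j=0,\quad |A_j-I|+|B_j|^2+|C_j|^2\le c\eta,
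\end{equation}
and, for $K\in\bJ_{++}$,
\begin{equation}\label{step}
\begin{split}
\la f^j(K)x,x\ra=\min_u\big\{&\la K_j(A_jx+B_ju),A_jx+B_ju\ra\\
&+\la\pi(P)(C_jx+D_ju),C_jx+D_ju\ra\big\}.
\end{split}
\end{equation}
If $\bJ=\bS$, the matrix components of $C_1$ have trace zero.
\end{lem}

\begin{proof}
We use the realizations of Lemma \ref{basic}(ii) and omit the index $j$. Test matrices $H$ range over bounded sets.

\emph{The second component.} Write $V=(C,A)$, and write the inclusion of $\cU$ in $\cH\oplus\R^{n_2}$ as $(D,B)$. This gives \eqref{step} and the two identities in \eqref{orth}. By \eqref{jet}, $A^\top HA=H+O(\eta)$ for $H\in S^{n_2}$. Hence $A^\top A$ and $AA^\top$ equal $I+O(\eta)$, and
\[
C^*C=f^2(\bI)-A^\top A=O(\eta),\qquad HA-AH=O(\eta).
\]
So $A$ is within $O(\eta)$ of a scalar matrix, and then of $\pm I$. We replace $V$ by $-V$ if necessary.

\emph{The first component.} Put $\Lambda(H)=V^*\sigma(H)V$. For $H\in\cJ$ we have $H^2\in\cJ$, so
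\[
|\sigma(H)V-VH|^2=\tr\big[\Lambda(H^2)-2H\Lambda(H)+HV^*VH\big]=O(\eta).
\]
Let
\[
\cW=\{W:\R^{n_1}\to\cH:\ \sigma(H)W=WH\text{ for all }H\in\cJ\},
\]
and let $W_0$ be the orthogonal projection of $V$ onto $\cW$. The map $V\mapsto\sigma(H)V-VH$ acts on components by $z_k\mapsto-z_kH$ and $V_k\mapsto HV_k-V_kH$. As $H$ runs over a basis of $\cJ$, these are two fixed finite-dimensional linear maps. Each is bounded below on the orthogonal complement of its kernel. Summing over $k$ gives
\[
|V-W_0|^2\le c\eta .
\]

The matrix $S=(W_0^*W_0)^{1/2}$ is close to $I$ and commutes with $\cJ$. Thus $W=W_0S^{-1}$ is an isometry in $\cW$. Since $\sigma(I)W=W$, we have $\pi(P)W=WP$ for $P\in\cJ$. Hence
\[
\la\pi(P)v,v\ra=\la PW^*v,W^*v\ra+\la\pi(P)v',v'\ra,\qquad v'=(I-WW^*)v .
\]
This gives \eqref{step} and the identities in \eqref{orth}, with
\[
A=W^*V,\quad B=W^*|_{\cU},\quad C=(I-WW^*)V,\quad D=(I-WW^*)|_{\cU}.
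\]

We have $|C|^2\le|V-W_0|^2\le c\eta$. So $A^\top HA=\Lambda(H)-C^*\sigma(H)C=H+O(\eta)$ on $\cJ$. As above, $HA-AH=O(\eta)$, and $A$ is within $O(\eta)$ of the commutant of $\cJ$. Its orthogonal projection onto the commutant is $S$. Indeed, if $Y$ commutes with $\cJ$, then $WY\in\cW$ and
\[
\la A-S,Y\ra=\la V-W_0,WY\ra=0 .
\]
Thus $A=S+O(\eta)$ and $S^2=I+O(\eta)$. Since $S\ge0$, we get $A=I+O(\eta)$.

In both components, $B^*=-D^*CA^{-1}$ gives $|B|^2\le c\eta$.

Finally, let $\cJ=S^{n_1}$. Then $\cW$ consists of the maps $x\mapsto(0,ex)$ with $e\in L^2(\nu)$. Choose a basis of $L^2(\nu)$ whose first element corresponds to $W$. Since $W_0$ is a multiple of $W$, we have $\tr V_k=0$ for $k\ge2$. The matrix components of $C$ are $0,V_2,V_3,\dots$.
\end{proof}

\begin{thm}\label{expand}
There is $M$ such that, whenever $\eta=\eta(f)$ is small, some $R\in\cR_M$ satisfies
\[
f(K)=K+\eta R(K)+O(\eta^2),
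\]
uniformly on compact subsets of $\bJ_{++}$. In particular, $\eta=0$ implies $f=\id$ on $\bJ_{++}$.
\end{thm}

\begin{proof}
Minimizing in \eqref{step}, with $\pi=\pi(P)$, gives
\[
f^j(K)=A^\top K_jA+C^*\pi C-Y^*(B^*K_jB+D^*\pi D)^{-1}Y,\qquad Y=B^*K_jA+D^*\pi C .
\]
If $\eta=0$, then $A=I$ and $B=C=0$, and we are done.

Otherwise, $D_0=D(D^*D)^{-1/2}$ is an isometry with $\|D-D_0\|=O(\eta)$. The inverse above is bounded, and $Y=O(\sqrt\eta)$. In the last term, replace $A$ by $I$ and $D$ by $D_0$, and drop $B^*K_jB$. This changes the term by $O(\eta^2)$. Also
\[
A^\top K_jA=K_j+K_j(A-I)+(A-I)^\top K_j+O(\eta^2).
\]
Comparison with \eqref{ham2} yields $f^j(K)=K_j+\eta h_\fd(P,K_j)+O(\eta^2)$, where
\[
\fd=\big((A-I)/\eta,\ B/\sqrt\eta,\ C/\sqrt\eta,\ D_0\big).
\]
These data are bounded by \eqref{orth}.
\end{proof}

Continuity in time does not make the numbers $\eta$ summable along partitions. The next lemma shows that only rotations can be responsible for this. The rest is controlled by a quantity that is additive under composition.

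\begin{lem}\label{det}
Let $n_1=n_2=n$, $\bJ=\bS$, $f(\bI)=\bI$ and $\Lambda=f'(\bI)$. If $\eta$ is small, there is a pair $Q=(Q_1,Q_2)$ of orthogonal matrices with
\[
|Q-\bI|\le c\eta,\qquad \|\Lambda-\Ad_Q\|\le-c\log\det\Lambda .
\]
\end{lem}

\begin{proof}
At $K=\bI$ the minimizer in \eqref{step} is $u=0$. Hence $A_j^\top A_j+C_j^*C_j=I$ and
\[
\Lambda=\Ad_A+\Phi,\qquad \Phi(H)=\big(C_1^*\sigma(H_1)C_1,\ C_2^*\sigma(H_1)C_2\big),
\]
where $A=(A_1,A_2)$. Put $\gamma=|C_1|^2+|C_2|^2\le c\eta$. The polar decompositions $A_j=Q_j(I-C_j^*C_j)^{1/2}$ give $|Q-\bI|\le c\eta$ and $\|\Lambda-\Ad_Q\|\le c\gamma$.

On $S^n$, the map $H\mapsto E^\top HE$ has determinant $(\det E)^{n+1}$ and trace $\frac12[(\tr E)^2+\tr(E^2)]$. The first formula gives $\log\det\Ad_A\le-(n+1)\gamma/2$. The second gives $\tr\Phi\le\gamma/2$, because the matrix components of $C_1$ have trace zero and $C_2$ appears only in an off-diagonal block of $\Phi$. Therefore
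\[
\log\det\Lambda=\log\det\Ad_A+\tr\Phi+O(\eta\gamma)\le-\frac n2\gamma+c\eta\gamma\le-\frac\gamma4 .\qedhere
\]
\end{proof}

\section{Riccati Equations and Jump Representation of the Value}

\subsection{Derivation of the Riccati Equations}

\begin{lem}\label{derive}
Let $f_{s,t}$, $0\le s\le t\le T$, be LQ maps that satisfy \eqref{cont} and $f_{r,t}=f_{r,s}\circ f_{s,t}$ on $\bS_{++}$. Then there are
\begin{itemize}
\item a continuous strictly increasing function $\tau$ on $[0,T]$ with $\tau(0)=0$,
\item a continuous family $L(t)$ of pairs of invertible matrices, and
\item a regular jump problem on $[0,\tau(T)]$, with $U=\ell^2$ and Riccati flow $g$,
\end{itemize}
such that, on $\bS_{++}$,
\begin{equation}\label{rep}
f_{s,t}=\Ad_{L(s)}\circ\, g_{\tau(s),\tau(t)}\circ\Ad_{L(t)}^{-1}.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: a common fixed point.} By Lemma \ref{compact}, the convergence in \eqref{cont} is locally uniform with all derivatives. For small $t-s$ we have $\frac12\bI\le f_{s,t}(\bI)\le2\bI$. By Lemma \ref{basic}(i) and composition, every $f_{s,t}$ preserves $\bS_{++}$, and $K(t)=f_{t,T}(\bI)$ stays in a compact subset of $\bS_{++}$. Since $K(s)=f_{s,t}(K(t))$, the function $K$ is continuous.

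Put $N(t)=K(t)^{1/2}$. The LQ maps
\[
\tilde f_{s,t}=\Ad_{N(s)}^{-1}\circ f_{s,t}\circ\Ad_{N(t)}
\]
satisfy the hypotheses of the lemma and fix $\bI$.

\emph{Step 2: the clock.} The derivatives $\Lambda_{s,t}=\tilde f_{s,t}'(\bI)$ satisfy $\Lambda_{r,t}=\Lambda_{r,s}\Lambda_{s,t}$, and they tend to $\id$ uniformly as $t-s\to0$. So they are jointly continuous and have positive determinants. Define
\[
\tau(t)=t-\log\det\Lambda_{0,t}.
\]
Then $\tau$ is continuous, and $\tau(t)-\tau(s)=t-s-\log\det\Lambda_{s,t}\ge t-s$ by Lemma \ref{det}.

\emph{Step 3: the rotation.} By \eqref{jet}, $\Lambda_{s,t}$ preserves order and $\Lambda_{s,t}\bI\le\bI$. Hence $\|\Lambda_{s,t}\|\le1$. For large $k$, let $t_i=iT2^{-k}$, and let $Q_{(i)}$ be the orthogonal pair that Lemma \ref{det} assigns to $\tilde f_{t_{i-1},t_i}$. Set $\Gamma_k(t_i)=Q_{(i)}\cdots Q_{(1)}$ and $\Gamma_k(0)=\bI$. All the maps involved are contractions, so telescoping gives, for grid points $s\le t$,
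\begin{equation}\label{tele}
\|\Lambda_{s,t}-\Ad_{\Gamma_k(t)\Gamma_k(s)^\top}\|\le c(\tau(t)-\tau(s)).
\end{equation}

If an orthogonal matrix acts on $S^n$ almost as the identity, it is close to $\pm I$. So for small $t-s$, each block of $\Gamma_k(t)\Gamma_k(s)^\top$ is close to $\pm I$, uniformly in $k$. It equals $I$ at $t=s$ and moves by small steps, so the sign is $+$. The $\Gamma_k$ thus have a common modulus of continuity.

Along a subsequence they converge at all dyadic points to a continuous orthogonal pair $\Gamma$. By continuity, \eqref{tele} holds with $\Gamma$ for all $s\le t$. Put $L=\Gamma^\top N$ and define $g$ by \eqref{rep}, that is,
\[
g_{\tau(s),\tau(t)}=\Ad_{\Gamma(s)}\circ\,\tilde f_{s,t}\circ\Ad_{\Gamma(t)^\top}.
\]
These LQ maps obey the composition law, fix $\bI$, and satisfy $\|g_{a,b}'(\bI)-\id\|\le c(b-a)$.

\emph{Step 4: the equation.} By Theorem \ref{expand} and \eqref{scale}, there is $M$ such that, for small $b-a>0$,
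\begin{equation}\label{euler}
g_{a,b}=\id+(b-a)R_{a,b}+O((b-a)^2),\qquad R_{a,b}\in\cR_M,
\end{equation}
locally uniformly. The order intervals $[\lambda^{-1}\bI,\lambda\bI]$ are invariant under $g_{a,b}$. Hence $a\mapsto g_{a,b}(K)$ is Lipschitz, and $g$ is jointly continuous.

Outside one null set of times $a$, the function $a\mapsto g_{a,b}(K)$ is differentiable for all rational $b>a$ and all $K$ in a countable dense subset of $\bS_{++}$. Fix such an $a\in(0,\tau(T))$. Since $g_{a-h,b}=g_{a-h,a}\circ g_{a,b}$, formula \eqref{euler} shows that $R_{a-h,a}$ converges, as $h\downarrow0$, at each of the points $g_{a,b}(K)$. These points are dense, as one sees by letting $b\downarrow a$. Since $\cR_M$ is compact, $R_{a-h,a}$ converges to some $R_a\in\cR_M$.

The map $a\mapsto R_a$ is measurable, being an a.e.\ limit of the continuous maps $a\mapsto k(g_{a-1/k,a}-\id)$. For every $b$ and $K$ we now have
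\[
\partial_ag_{a,b}(K)=-R_a(g_{a,b}(K))\qquad\text{for a.e. }a<b .
\]

\emph{Step 5: measurable coefficients.} The data that define $\cR_M$, with $U=\ell^2$, form a Polish space. Here we use the norm topology for $A_j,B_j,C_j$ and the strong topology for the isometries $D_j$. The map from data onto $\cR_M$ is Borel, since \eqref{ham} is an infimum of continuous functions of the data.

A Borel surjection between Polish spaces has a universally measurable right inverse, by the Jankov--von Neumann theorem \cite[Theorem 18.1]{Ke}. Composing this inverse with a Borel version of $a\mapsto R_a$, and modifying the result on a null set, gives bounded Borel coefficients with $D_j^*D_j=I$. By Lemma \ref{direct}, $g$ is their Riccati flow.
\end{proof}

\subsection{Representation and Closure}

We can now solve Problem \ref{prob}.

\begin{thm}\label{main}
Let $f_{s,t}:\bS_{++}\to\bS_+$, $0\le s\le t\le T$, satisfy the continuity condition \eqref{cont}. The following statements are equivalent.
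\begin{enumerate}
\item[(a)] The $f_{s,t}$ are the value maps of an LQ system satisfying Assumptions \ref{A1}--\ref{A3}.
\item[(b)] They are the pointwise limits of the value maps of a sequence of LQ systems satisfying Assumptions \ref{A1} and \ref{A2}.
\item[(c)] They are restrictions of LQ maps, and $f_{r,t}=f_{r,s}\circ f_{s,t}$ on $\bS_{++}$.
\item[(d)] They have the representation \eqref{rep} of Lemma \ref{derive}.
\item[(e)] They are the limits of the Riccati flows of a sequence of standard jump problems on $[0,T]$, uniformly in $(s,t)$ and locally uniformly in $K$.
\end{enumerate}
In particular, for every LQ system satisfying Assumptions \ref{A1}--\ref{A3}, there are $\tau$, $L$ and a regular jump problem, with value $\cV^{\rm jump}$, such that
\[
\cV_{s,t}(\xi;K)=\cV^{\rm jump}_{\tau(s),\tau(t)}\big(L(s)\xi;\ \Ad_{L(t)}^{-1}K\big)
\]
for all $s\le t$, all $K\in\bS_+$ and all square-integrable initial laws.
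\end{thm}

\begin{proof}
Each of (a) and (e) implies (b).

Assume (b). By Lemma \ref{compact}, each $f_{s,t}$ is the restriction of an LQ map, and the convergence is locally uniform. For small $t-s$, the map $f_{s,t}$ preserves $\bS_{++}$, by \eqref{cont} and Lemma \ref{basic}(i). For such $s,t$ and any $r\le s$, the composition law passes to the limit. Iterating it gives (c).

Lemma \ref{derive} shows that (c) implies (d).

Assume (d), and use the filtration $\mathscr F_{\tau(t)}$. Let a plan be a pair $(\xi,u)$, with $u$ a control on $[\tau(s),\tau(t)]$. Start \eqref{state} at $L(s)\xi$, and take $L(t)^{-1}X(\tau(t))$ as the final state. Together with the running cost in \eqref{cost}, this is an LQ system as required in (a).

It remains to deduce (e) from (d). Restrict the control to $\R^m\subset\ell^2$ and add $\E|u|^2/m$ to the running cost. By \eqref{ham}, the new fields decrease to the original ones as $m\to\infty$. They are locally bounded and locally Lipschitz, uniformly in $m$ and in time, and the bounds in the proof of Lemma \ref{direct} are uniform in $m$. Dominated convergence and Gronwall's inequality show that the flows converge. So we may assume that $U=\R^m$ and $D_j^{0*}D_j^0\ge\delta I$.

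Since $g$ is jointly continuous, we may next replace $\tau$ by a piecewise linear interpolant and $L$ by a smooth approximation. Differentiating \eqref{rep} then shows that $f$ is the Riccati flow of the following data, in which the old coefficients are evaluated at $\tau(t)$:
\[
L_j^{-1}(\dot\tau A_jL_j-\dot L_j),\qquad \dot\tau L_j^{-1}B_j,\qquad
\sqrt{\dot\tau}\,(I\oplus L_1^{-1})C_jL_j,\qquad \sqrt{\dot\tau}\,(I\oplus L_1^{-1})D_j .
\]
Finally, for these new data, substitute $u-(D_j^{0*}D_j^0)^{-1}D_j^{0*}C_j^0x$ for $u$ in \eqref{ham}. This leaves the fields unchanged and removes the cross terms. The resulting problem is standard.

The last assertion follows from Theorem \ref{maps} and Lemma \ref{direct} for $K>0$, and by decreasing limits for $K\ge0$.
\end{proof}

\subsection{The Scalar Embedding Problem}

Let $n=1$ and $\Sigma=\mathbb C\setminus(-\infty,0]$. We use the following fact \cite[Theorem 6.2]{SSV}. Suppose that $\varphi\ge0$ on $(0,\infty)$ extends holomorphically to $\Sigma$, with $\operatorname{Im}\varphi\ge0$ on the upper half-plane. Then
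\begin{equation}\label{cbf}
\varphi(P)=a+bP+\int_{(0,\infty)}\frac P{P+\lambda}\,m(d\lambda),
\end{equation}
with $a,b\ge0$ and a positive measure $m$. Since
\[
\frac P{P+\lambda}=\min_u\Big\{u^2+\frac P\lambda(1-u)^2\Big\},
\]
every such $\varphi$ is a limit of pure LQ forms. By Lemma \ref{compact}, it is itself a pure LQ form.

\begin{thm}\label{scalar}
A nonconstant function $\varphi:(0,\infty)\to(0,\infty)$ is a pointwise limit of the maps $P(T)\mapsto P(0)$ of scalar standard jump problems if and only if it is increasing and extends to an injective holomorphic map $\Sigma\to\Sigma$.
\end{thm}

\begin{proof}
For necessity, first consider a nonzero scalar pure form $\phi$, and let $\zeta\in\Sigma$. The numerical range of $p\pi(\zeta)p+I-p$ lies in the segment $[1,\zeta]$, which misses $0$. So \eqref{schur} is holomorphic on $\Sigma$ and is bounded on compact sets by $c\phi(1)$. The vector
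\[
v=V-p(p\pi p+I-p)^{-1}p\pi V=(z,y)
\]
is nonzero and satisfies $p\pi v=0$. Hence $\phi(\zeta)=\la\pi v,v\ra=|z|^2+\zeta|y|^2\in\Sigma$.

Thus the maps $g^1_{s,t}$ of a standard problem extend to self-maps of $\Sigma$. They obey the composition law by analytic continuation, and they depend continuously on $(s,t)$ by Vitali's theorem.

Suppose that $g^1_{0,T}$ takes the same value at $\zeta\ne\zeta'$. Let $s<T$ be the last time at which $g^1_{s,T}(\zeta)=g^1_{s,T}(\zeta')$. For $t$ slightly larger than $s$, the distinct points $g^1_{t,T}(\zeta)$ and $g^1_{t,T}(\zeta')$ lie in a fixed disc on which $g^1_{s,t}$ is $C^1$-close to the identity, and hence injective. This is a contradiction. So $g^1_{0,T}$ is injective. The theorems of Vitali and Hurwitz give the assertion for nonconstant limits.

For sufficiency, we may assume $\varphi(1)=1$, since a constant factor can be absorbed in $L$ in \eqref{rep}. The map $\chi(z)=(1+z)^2/(1-z)^2$ takes the unit disc $\mathbb D$ conformally onto $\Sigma$. So $\psi=\chi^{-1}\circ\varphi\circ\chi$ is a univalent self-map of $\mathbb D$ with real coefficients, $\psi(0)=0$ and $\psi'(0)>0$. Approximating $\psi$ by $\psi(\rho z)$ with $\rho\uparrow1$, we may assume that $\psi(\mathbb D)$ is bounded by an analytic Jordan curve inside $\mathbb D$.

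The ring between this curve and the unit circle is conformally an annulus. The images of concentric circles are level curves of harmonic measure, so they are symmetric about the real axis. Their interiors $G_t$, $0\le t\le T$, decrease continuously from $\mathbb D$ to $\psi(\mathbb D)$.

Let $\psi_t:\mathbb D\to G_t$ be the Riemann maps with $\psi_t(0)=0$ and $\psi_t'(0)>0$. They have real coefficients, and they are continuous in $t$ by Carath\'eodory's kernel theorem. Put
\[
\varphi_{s,t}=\chi\circ\psi_s^{-1}\circ\psi_t\circ\chi^{-1},\qquad s\le t .
\]
Each $\varphi_{s,t}$ is injective on $\Sigma$, and real and increasing on $(0,\infty)$. By symmetry it is real only there, so it preserves the upper half-plane. By \eqref{cbf} it is a pure LQ form. The maps $(P,\Pi)\mapsto(\varphi_{s,t}(P),\Pi)$ satisfy \eqref{cont} and condition (c) of Theorem \ref{main}, and $\varphi_{0,T}=\varphi$. Condition (e) gives the approximation.
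\end{proof}

For example, $\sqrt P$ is such a limit. In contrast, $P/(P+1)+P/(P+2)$ is the value of a one-step discrete-time problem, but it has degree two on the upper half-plane. It is therefore not a limit of the maps $P(T)\mapsto P(0)$ of scalar standard problems.

\begin{rmk}\label{sharp}
The three additional features of (d) are already needed for $n=1$.

(i) Take $X^a=l(t)\xi^a/l(s)$ with zero cost, where $l>0$ is continuous and of unbounded variation. No time change makes these value maps Lipschitz in time, so $L$ is needed.

(ii) Take $X^a=\xi^a$ with cost $(k(t)-k(s))\E|\xi^a|^2$, where $k$ is the Cantor function. A representation with $\tau(t)=t$ would force $k$ to be Lipschitz, so $\tau$ is needed.

(iii) The maps $f_{s,t}(P,\Pi)=(P^{\exp(s-t)},\Pi)$ satisfy (c), by \eqref{cbf}. In any representation, the first field is $aP-bP\log P$, with $b>0$ on a set of times of positive measure. But \eqref{ham2} is rational in $P$ if $U$ is finite-dimensional. It is also rational if $L^2(\nu)$ is replaced by a finite-dimensional space. So no finite-dimensional Brownian motion can replace $\tilde\mu$, even with $U=\ell^2$. The role of the marks is to supply infinitely many orthogonal martingales.
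\end{rmk}

\section{Time-Invariant Systems Without Continuity}

Assumption \ref{A3} can fail when some controls are free, because the state may then be moved in arbitrarily short time. In this section we replace it by the following condition.

\begin{ass}\label{A4}
The system is defined for all $0\le s<t<\infty$. Its value maps have the form $f_{s,t}=f_{t-s}$, and $t\mapsto f_t(K)$ is measurable for each $K\in\bS_+$.
\end{ass}

The instantaneous part of such a system is described by an idempotent map.

\begin{lem}\label{idem}
Let $e$ be an LQ map of $\bS_+$ with $e\circ e=e$ and $e(\bI)=\bI$. Then there are $r_j\le n_j$, a space $\bJ=\cJ\times S^{r_2}$ as in Section 3 with $\cJ\subset S^{r_1}$, and LQ maps $\kappa,\beta$, with the following properties:
\begin{gather*}
\kappa(\bS_{++})\subset\bJ_{++},\qquad \beta(\bJ_{++})\subset\bS_{++},\qquad e\circ\beta=\beta,\\
\kappa\circ\beta=\id\ \text{ on }\bJ_{++},\qquad \beta\circ\kappa\circ e=e\ \text{ on }\bS_{++}.
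\end{gather*}
\end{lem}

\begin{proof}
The derivative $\Lambda=e'(\bI)$ is idempotent. Taking the direct sum of the two realizations in \eqref{jet}, we have $\Lambda(H)=V^*\sigma(H)V$, where $V$ is an isometry and $\sigma$ is a representation of the block diagonal matrices.

Write $\tr\Lambda(H)=\tr(\varrho H)$ with $\varrho\in\bS_+$. Let $W=(W_1,W_2)$, where $W_j$ is an isometry from $\R^{r_j}$ onto the range of $\varrho_j$, and put $Q=WW^\top$. The nonnegative matrix $\Lambda(\bI-Q)$ has trace zero. Hence $\sigma(\bI-Q)V=0$, and so $\Lambda(H)=\Lambda(QHQ)$. The linear LQ map $\kappa(H)=W^\top\Lambda(H)W$ therefore satisfies
\begin{equation}\label{fact}
\Lambda(W\kappa(H)W^\top)=\Lambda(H).
\end{equation}

It follows that $\Lambda_0(H)=\kappa(WHW^\top)$ is a projection onto $\bJ:=\kappa(\bS)$. It also follows that $\Lambda_0$ preserves the functional $H\mapsto\tr(W^\top\varrho WH)$, which is positive at every nonzero $H\ge0$. Since $VW$ is an isometry,
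\[
\Lambda_0(\bI)\le\bI,\qquad \Lambda_0(H^2)\ge\Lambda_0(H)^2 .
\]
Applying the invariant functional gives $\Lambda_0(\bI)=\bI$, and $\Lambda_0(H^2)=H^2$ for $H\in\bJ$. Thus $\bJ$ contains $\bI$ and is closed under squares. Also $\kappa(\bI)=\kappa(Q)=\bI$, so $\kappa(\bS_{++})\subset\bJ_{++}$.

The second component of $\Lambda(H)$ is $A^\top H_2A+C^*\sigma(H_1)C$, with $A^\top A+C^*C=I$. Idempotence gives $\Ad_{A^2}=\Ad_A$, so $A^2=\pm A$. After a change of sign, $A$ is an idempotent contraction, and hence an orthogonal projection. Then $\varrho_2=A$, $AW_2=W_2$ and $CW_2=0$. So $\kappa^2(H)=W_2^\top H_2W_2$. Since $\kappa^1$ depends only on $H_1$, we get $\bJ=\cJ\times S^{r_2}$.

Put
\[
\beta(H)=e(WHW^\top+\bI-Q).
\]
The LQ map $\kappa\circ\beta$ fixes $\bI$ and has derivative $\Lambda_0$ there. By Theorem \ref{expand} with $\eta=0$, it is the identity on $\bJ_{++}$.

Next, $\kappa$ is injective on the fixed points of $e$ near $\bI$. Indeed, if two of them satisfy $\kappa(K-K')=0$, then $\Lambda(K-K')=0$ by \eqref{fact}, and
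\[
|K-K'|=|e(K)-e(K')-\Lambda(K-K')|\le\tfrac12|K-K'| .
\]
For $K$ near $\bI$, the fixed points $\beta(\kappa(e(K)))$ and $e(K)$ have the same image under $\kappa$, so they agree. By analyticity they agree on all of $\bS_{++}$.
\end{proof}

\begin{thm}\label{stat}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold. Then there are a regular jump problem in $\R^n$ with constant coefficients and flow $g_t=g_{0,t}$, and LQ maps $\alpha,\beta$ with $\alpha(\bS_{++})\subset\bS_{++}$, such that
\[
f_t=\beta\circ g_t\circ\alpha\qquad\text{on }\bS_{++},\quad t>0 .
\]
In particular, for $K\in\bS_{++}$, the function $t\mapsto f_t(K)$ on $(0,\infty)$ has a real analytic extension to a neighbourhood of $[0,\infty)$. If Assumption \ref{A3} also holds, one can take $\alpha=\beta=\id$.
\end{thm}

\begin{proof}
\emph{Step 1: removal of the kernel.} Since $f_{t+s}(\bI)=f_t(f_s(\bI))\le cf_t(\bI)$, the kernel of $f_t(\bI)$ increases with $t$. It is therefore constant on some interval $(0,t_0]$. Let $\bF$ be the set of elements of $\bS_+$ with exactly this kernel.

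Two nonnegative matrices have the same kernel if and only if each is bounded by a multiple of the other. LQ maps preserve this relation, by Lemma \ref{basic}(i). For $s,t\le t_0/2$, both $f_s(\bI)$ and $f_t(f_s(\bI))$ lie in $\bF$. It follows that $f_t(\bF)\subset\bF$ and $f_t(\bS_{++})\subset\bF$ for small $t$, and then for all $t>0$.

Congruences, which are LQ maps, identify $\bF$ with some $S^{n_1}_{++}\times S^{n_2}_{++}$. In Steps 2 and 3 we work on $\bF$.

\emph{Step 2: the limit at $t=0$.} Thompson's metric is
\[
d(K,K')=\log\inf\{\lambda\ge1:K\le\lambda K',\ K'\le\lambda K\}.
\]
It induces the usual topology on $\bF$, and its closed balls are compact. By Lemma \ref{basic}(i), each $f_t$ is nonexpansive. So for $|h|<t/4$,
\[
1\wedge d(f_{t+h}K,f_tK)\le\frac2t\int_{t/2}^t1\wedge d(f_{s+h}K,f_sK)\,ds .
\]
The right side tends to $0$ with $h$, because translation is continuous in measure. Thus $f_tK$ is continuous for $t>0$.

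Moreover, $d(f_tK,f_{1+t}K)\le d(K,f_1K)$, so $f_tK$ stays in a compact subset of $\bF$ as $t\downarrow0$. Any limit point $e$ of $f_t$ as $t\downarrow0$ is an LQ map with $e\circ f_t=f_t\circ e=f_t$. For two limit points $e,\tilde e$, these identities give $e=e\circ\tilde e=\tilde e$. Hence $f_t\to e$, and $e$ is idempotent. After a further congruence, $e(\bI)=\bI$.

\emph{Step 3: the reduced flow.} Take $\kappa,\beta,\bJ$ from Lemma \ref{idem}, and put $\hat g_t=\kappa\circ f_t\circ\beta$. These LQ maps form a continuous semigroup on $\bJ_{++}$, and $\hat g_t\to\id$ there as $t\downarrow0$.

We use the classical averaging argument. For small $h$, the map $\Psi=h^{-1}\int_0^h\hat g_s\,ds$ is a diffeomorphism near $\bI$ in $\bJ$. Near $\bI$ we have
\[
\Psi\circ\hat g_t-\Psi=\frac1h\int_0^t(\hat g_{h+s}-\hat g_s)\,ds=O(t)\quad\text{in }C^1 .
\]
Hence $\eta(\hat g_t)=O(t)$. By Theorem \ref{expand} and \eqref{scale}, $\hat g_t=\id+tR^{(t)}+O(t^2)$ locally uniformly on $\bJ_{++}$, with all $R^{(t)}$ in a fixed $\cR_M$.

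Let $R$ be a limit point of $R^{(t)}$ as $t\downarrow0$. Each orbit $t\mapsto\hat g_tK$ is locally Lipschitz. Wherever it is differentiable, its derivative is $R(\hat g_tK)$. So $\hat g_t$ is the flow of $R$ on $\bJ_{++}$. Under Assumption \ref{A3} we have $\bF=\bS_{++}$ and $e=\id$, and we may take $\kappa=\beta=\id$. This proves the last assertion.

\emph{Step 4: general terminal weights.} Return to the original cone, and put $\alpha_s=\kappa\circ f_s$. For $K\in\bS_{++}$, the point $f_sK=f_{s/2}(f_{s/2}K)$ lies in $\bF$ and is fixed by $e$. Hence
\begin{equation}\label{layer}
\alpha_t=\hat g_{t-s}\circ\alpha_s,\qquad f_t=\beta\circ\hat g_{t-s}\circ\alpha_s,\qquad 0<s<t .
\end{equation}

Fix $K_0\in\bF$. The curve $s\mapsto\alpha_sK_0$ solves $\dot K=R(K)$, and it extends to $s=0$ with value $\kappa(e(K_0))\in\bJ_{++}$. The curve $s\mapsto\alpha_s(K_0+\eps\bI)$ solves the same equation for $s>0$. At $s=1$ it tends to $\alpha_1K_0$ as $\eps\downarrow0$, by Lemma \ref{basic}(i). By continuous dependence backward from $s=1$, for small $\eps$ it stays in a compact subset of $\bJ_{++}$ on $(0,1]$.

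By Lemma \ref{basic}(i), the same is true of $\alpha_sK$ for every $K\in\bS_{++}$. Lemma \ref{compact} provides an LQ map $\alpha=\lim\alpha_{s_k}$, with $s_k\downarrow0$, that sends $\bS_{++}$ into $\bJ_{++}$. Passing to the limit in \eqref{layer} gives $f_t=\beta\circ\hat g_t\circ\alpha$.

Finally, embed $\R^{r_j}$ in $\R^n$, and give the new coordinates no dynamics and no running cost. The data of $R$ then define a regular jump problem in $\R^n$ whose flow satisfies $g_t(K\oplus\bI)=\hat g_t(K)\oplus\bI$ for $K\in\bJ_{++}$. Replace $\alpha$ by $\alpha\oplus\bI$, and precede $\beta$ by compression to the old coordinates. This gives the factorization. Analyticity in $t$ follows because Riccati fields and LQ maps are analytic on $\bS_{++}$.
\end{proof}

\end{document}
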